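# A phase transition in the choice of prior for Bayesian wavelet thresholding

Claude

*Autonomous unpublished manuscript*

**Summary.** The BayesThresh estimator of Abramovich, Sapatinas and Silverman has two hyperparameters, $\alpha$ and $\beta$, intended to express the regularity of the unknown function, and two constants estimated from the data. We ask what $\alpha$ and $\beta$ do once the constants are estimated, and answer for mean-square error in the Gaussian sequence model with known noise level. On a Besov space with $1\le p<\infty$ and $s>\max(0,1/p-1/2)$, the estimator attains the minimax exponent $2s/(2s+1)$ at every non-constant function if and only if $\alpha\le 2s/(2s+1)$. For realizations of the prior with true hyperparameters $a>1$ and $0\le b\le1$, we find the exact exponent of the risk at all but one value of $\alpha$. When $b>0$, using the true hyperparameters loses a power of the sample size. For a step function in the Haar basis and $\alpha=\beta=1$, the exponent depends on the signal-to-noise ratio. Deleting one set of weights from the procedure gives an oracle inequality for all $\alpha\ge0$ and $0\le\beta\le1$. When $a>1$ and $0<b<1$, the modified estimator asymptotically attains the Bayes risk if and only if $\beta=1$ and $\alpha\ge a+b-1$.

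*Keywords*: Adaptive estimation; Besov spaces; Empirical Bayes; Oracle inequality; Posterior median; Thresholding

## 1. Introduction

Suppose that a function $g$ on $[0,1]$ is observed in Gaussian noise at $n=2^J$ equally spaced points. In an orthonormal periodic wavelet basis, the usual idealization of this problem is

$$y_{jk}=d_{jk}+\epsilon_{jk},\qquad d_{jk}=w_{jk}\sqrt n,\qquad 0\le j<J,\quad 0\le k<2^j. \tag{1}$$

Here the $w_{jk}$ are the wavelet coefficients of $g$ and the $\epsilon_{jk}$ are independent $N(0,1)$ variables. The noise level is taken to be known and has been scaled to 1.

Abramovich *et al.* (1998) estimated $d_{jk}$ by its posterior median. Under their prior, a coefficient at level $j$ is non-zero with probability proportional to $2^{-\beta j}$, and is then normal with variance proportional to $2^{-\alpha j}$. They determined which Besov spaces contain the realizations, so that $\alpha$ and $\beta$ could be chosen to reflect the regularity of $g$. The constants of proportionality were estimated from the data, and the whole procedure was called BayesThresh.

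Their simulations led to a surprising recommendation. The theory suggests $\alpha=1$ for a function with jumps and larger values for smoother functions. Yet $\alpha=1$ was competitive only at high signal-to-noise ratios, larger values mostly did badly, and lowering $\beta$ from 1 always did harm. They settled on $\alpha=0.5$ and $\beta=1$, a prior whose realizations are not even bounded. Is there a mathematical reason to prefer this prior to one that describes the function correctly?

The existing risk theory concerns other estimators. Abramovich *et al.* (2004) and Pensky (2006) obtained rates for priors with non-random hyperparameters. Autin *et al.* (2006) showed the benefit of normal components with large, prescribed variances. Johnstone and Silverman (2005) used heavy-tailed components and estimated a weight at each level, obtaining adaptive minimax rates. Zhang (2005) obtained exact constants by a nonparametric empirical Bayes method. We know of no risk analysis of BayesThresh with its constants estimated as originally proposed.

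We show that this estimation step produces a phase transition. If the appropriate rate for $g$ is $n^{-r}$, BayesThresh attains that exponent when $\alpha<r$, but its exponent can be arbitrarily close to 0 when $\alpha$ is just above $r$. The cause is a single noise coefficient passing the universal threshold. Separately, $\beta=1$ gives the best asymptotic constant for sparse realizations of the prior, even though they were generated with a smaller value.

Section 2 defines the estimator and the classes of functions. Section 3 treats $\alpha$. Section 4 gives a modification that removes the transition and then treats $\beta$. Section 5 contains examples and comparisons, and Section 6 some concluding remarks. Proofs are in Appendix A.

## 2. The BayesThresh estimator

### 2.1. The thresholding rule

Fix $\alpha\ge0$ and $0\le\beta\le1$. The working prior makes the coefficients independent, with

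$$d_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0),\qquad \tau_j^2=2^{-\alpha j}C_1,\qquad \pi_j=\min(1,2^{-\beta j}C_2).$$

Put $v_j=1+\tau_j^2$. Omitting subscripts, the posterior median (Abramovich *et al.* (1998), equation (8)) is

$$\hat d=\operatorname{sgn}(y)\left[\frac{\tau^2}{v}|y|-\frac{\tau}{\sqrt v}\,\Phi^{-1}\Big\{\frac{1+\min(\omega,1)}2\Big\}\right]_+,\qquad \omega=\frac{1-\pi}{\pi}\sqrt v\,\exp\Big(-\frac{\tau^2y^2}{2v}\Big), \tag{2}$$

with $\hat d=0$ if $\tau=0$. We study the risk

$$R_n(g)=n^{-1}E\sum_{j<J}\sum_k(\hat d_{jk}-d_{jk})^2 .$$

The scaling coefficient, which is not shrunk, would add $1/n$.

### 2.2. Estimation of the constants

Let $\lambda=\sqrt{2\log n}$ and $Q(u)=2\Phi(-u)$. Call $(j,k)$ a *survivor* if $|y_{jk}|>\lambda$. Let $\mathcal S$ be the set of survivors, $M$ their number and $M_j$ their number at level $j$. If $M=0$, all the estimates are 0. Otherwise $\hat C_1$ is the smallest minimizer over $C_1\ge0$ of

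$$\ell(C_1)=\sum_{\mathcal S}\Big(\log v_j+\frac{y_{jk}^2}{v_j}+2\kappa\log q_j\Big),\qquad q_j=Q(\lambda/\sqrt{v_j}). \tag{3}$$

Equation (14) of Abramovich *et al.* (1998), as printed, corresponds to $\kappa=-1$. The truncated normal likelihood described in their text corresponds to $\kappa=1$. Our results cover both signs.

The second constant is obtained from an imputed number $\hat N$ of non-zero coefficients:

$$\hat N=\sum_{j<J}\frac{M_j}{q_j},\qquad \hat C_2=\hat N\Big/\sum_{j<J}2^{(1-\beta)j}. \tag{4}$$

Unless stated otherwise, $\tau_j$, $v_j$, $q_j$ and $\pi_j$ now denote fitted values.

### 2.3. Classes of functions

Let $1\le p,q\le\infty$ and $s>\max(0,1/p-1/2)$. We write $g\in B^s_{p,q}$ if the sequence $2^{j(s+1/2-1/p)}\|w_{j\cdot}\|_p$ is in $l_q$. For a sufficiently regular wavelet this is the usual Besov space. The minimax rate on its balls is $n^{-2s/(2s+1)}$ (Donoho and Johnstone, 1998).

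To distinguish the truth from the working prior, we call $g$ a *realization of the $(a,b)$-prior* if, independently,

$$w_{jk}\sim p_jN(0,c_12^{-aj})+(1-p_j)\delta(0),\qquad p_j=\min(1,c_22^{-bj}),\qquad c_1,c_2>0 .$$

More generally, for $a>1$ and $0\le b\le1$, we say that $g$ is of *type $(a,b)$* if the following conditions hold.

(a) Level $j$ has at most $2^{(1-b)j+o(j)}$ non-zero coefficients, all of modulus at most $2^{-aj/2+o(j)}$.

(b) For some $c>0$, on a set of levels with positive natural density, at least $c2^{(1-b)j}$ coefficients have modulus at least $c2^{-aj/2}$. We call these levels *full*.

Almost every realization of the $(a,b)$-prior is of type $(a,b)$. Condition (a) follows from the Borel–Cantelli lemma, and condition (b) from the strong law of large numbers applied across levels. By condition (a), a function of type $(a,b)$ belongs to $B^s_{p,q}$ whenever

$$s+1/2-b/p-a/2<0. \tag{5}$$

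This is the inequality in theorem 1 of Abramovich *et al.* (1998).

## 3. The role of the hyperparameter α

### 3.1. Besov spaces

*Theorem 1.* Let $1\le p,q\le\infty$, $s>\max(0,1/p-1/2)$ and $r=2s/(2s+1)$. For every $0\le\beta\le1$, BayesThresh has the following properties.

(a) If $g\in B^s_{p,q}$ is not constant, then $R_n(g)=O\{(\log n/n)^r\}$ when $\alpha<r$, and $R_n(g)\le n^{-r+o(1)}$ when $\alpha=r$.

(b) If $r<\alpha\le1$, then for every $\delta>0$ there is a non-constant $g\in B^s_{p,q}$ with $R_n(g)\ge n^{-\delta}$ for all large $n$.

(c) If $\alpha>1$ and $p<\infty$, there are $\delta>0$ and a non-constant $g\in B^s_{p,q}$ with $R_n(g)\ge n^{-r+\delta}$ for all large $n$.

*Remark 1.* The recommended value $\alpha=0.5$ is therefore the largest that attains the minimax exponent, at every non-constant function, in all these spaces with $s\ge1/2$.

### 3.2. The exact exponent

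Parts (b) and (c) are consequences of a more precise result.

*Theorem 2.* Let $g$ be of type $(a,b)$, where $a>1$ and $0\le b\le1$, and put $r=1-(1-b)/a$. For all $\alpha\ge0$ and $0\le\beta\le1$, BayesThresh has $R_n(g)\ge n^{-r-o(1)}$. If $\alpha\ne r$, then $R_n(g)=n^{-e(\alpha)+o(1)}$, where

$$e(\alpha)=\begin{cases}r,&\alpha<r,\\[2pt] \min(1,2\alpha)\,\min(1-r/\alpha,\;1-1/a),&\alpha>r.\end{cases} \tag{6}$$

As $\alpha$ passes $r$, the exponent falls from $r$ to 0. It then rises, but never above $1-1/a$. In particular, the correct specification $(\alpha,\beta)=(a,b)$ gives the exponent $1-1/a$, which falls short of $r$ by $b/a$.

The mechanism is as follows. When $\alpha>r$, the fitted variance at the finest level is nearly 0, so $q_{J-1}$ is of order $1/(n\lambda)$. One noise survivor at that level then stands, in equation (4), for more non-zero coefficients than there are observations. Almost every level receives $\pi_j=1$, and at those levels the rule is linear.

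Such a survivor occurs with probability of order $(\log n)^{-1/2}$, which is too large to be neglected in the risk. For pure noise at the finest level, the probability is about 0.10 when $n=2^{10}$ and still about 0.07 when $n=2^{20}$. This is an instance of the instability of inverse probability weights pointed out by Basu (1971).

### 3.3. A function with a jump

The piecewise constant model of Abramovich *et al.* (1998), section 4.2, suggests $\alpha=\beta=1$. This lies on the boundary of the transition, where the size of the signal enters the exponent.

*Theorem 3.* Use the Haar basis and $\alpha=\beta=1$. Let $g$ be a multiple of the indicator of $[0,1/3)$, with root signal-to-noise ratio $\rho=\{\int(g-\bar g)^2\}^{1/2}>0$, where $\bar g=\int g$. Then BayesThresh has

$$R_n(g)=n^{-t_*/(1+t_*)+o(1)},$$

where $t_*$ is the unique positive solution of

$$t-c_\kappa\frac{t^2}{(1+t)^2}=\rho^2,\qquad c_\kappa=2(1-\kappa)\log2 . \tag{7}$$

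For either sign, the exponent increases from 0 to 1 with $\rho$. For $\kappa=1$ it is simply $\rho^2/(1+\rho^2)$.

## 4. A modified estimator and the role of β

### 4.1. An oracle inequality

Define the *modified estimator* by taking $\hat N=M$ in equation (4), with nothing else changed. It satisfies an oracle inequality of the kind introduced by Donoho and Johnstone (1994).

*Theorem 4.* Let $\alpha\ge0$ and $0\le\beta\le1$. There is a constant $K$, depending only on $\alpha$, such that the modified estimator satisfies

$$R_n(g)\le K\Big\{\frac{\log n}{n}+\sum_{j<J}\sum_k\min\Big(w_{jk}^2,\frac{\log n}{n}\Big)\Big\}$$

whenever $n\ge2$ and $\sum w_{jk}^2\le n$. Its maximum risk on any ball of a space $B^s_{p,q}$ in theorem 1 is therefore $O\{(\log n/n)^{2s/(2s+1)}\}$.

Thus the loss of a power of $n$ in Section 3 is due entirely to the weights $1/q_j$. The normal component causes no such loss, because criterion (3) controls the total shrinkage of the survivors.

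### 4.2. Asymptotic efficiency

The hyperparameter $\beta$ does not appear in equation (6). Its effect is on the constant. For the $(a,b)$-prior, define

$$U_n(\theta)=E\sum_{j<J}\sum_kw_{jk}^2\,I(nw_{jk}^2\le\theta\log n).$$

Let $\mathcal B_n$ be the Bayes risk, that is, the smallest prior expectation of $R_n$ over all estimators, including those that know $a$, $b$, $c_1$ and $c_2$.

*Theorem 5.* Let $a>1$, $0<b<1$, $r=1-(1-b)/a$ and $0\le\beta\le1$. Consider either the modified estimator with $\alpha\ge0$ or BayesThresh with $0\le\alpha<r$. For almost every realization of the $(a,b)$-prior,

$$R_n(g)\sim U_n(\theta),\qquad \theta=\frac{2b}{a}+2(1-\beta)\Big(1-\frac1a\Big)+\Big(r-\frac\alpha a\Big)_+ . \tag{8}$$

Moreover $\mathcal B_n\sim U_n(2b/a)\asymp(\log n/n)^r$, and $\liminf U_n(\theta')/U_n(\theta)>1$ whenever $\theta'>\theta>0$. Consequently, for the modified estimator, $R_n(g)/\mathcal B_n\to1$ almost surely if and only if

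$$\beta=1\quad\text{and}\quad\alpha\ge a+b-1 .$$

*Remark 2.* In this setting $\beta=1$ is strictly better than the true value $b$. When $\beta<1$, equation (4) assigns most of the estimated number of non-zero coefficients to the finest levels, where none is visible. The thresholds at the levels that matter are then too high.

## 5. Examples and comparisons

Table 1 gives the exponents for the six priors with $a>1$ illustrated in Fig. 2 of Abramovich *et al.* (1998). The entry for prior (d) at $\alpha=0.5$ uses theorem 1 for its upper bound, since these realizations lie in $B^{1/2}_{2,\infty}$. The other entries follow from theorem 2.

**Table 1.** Exponent $e$ in $R_n(g)=n^{-e+o(1)}$ for BayesThresh†

| Prior | $(a,b)$ | $r$ | $\alpha=0.5$ | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ |
|---|---|---|---|---|---|---|
| (d) | (2, 0) | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| (e) | (2, 0.5) | 3/4 | 3/4 | 1/4 | 1/2 | 1/2 |
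| (f) | (2, 1) | 1 | 1 | – | 1/2 | 1/2 |
| (g) | (4, 0) | 3/4 | 3/4 | 1/4 | 5/8 | 3/4 |
| (h) | (4, 0.5) | 7/8 | 7/8 | 1/8 | 9/16 | 3/4 |
| (i) | (4, 1) | 1 | 1 | – | 1/2 | 3/4 |

†A dash marks a critical case that is not covered.

The recommended value attains $r$ in every row, whereas the true value does so only when $b=0$.

The three simulation findings recalled in Section 1 have counterparts here. Theorem 3 gives the dependence on signal strength at $\alpha=1$, theorem 2 the poor performance of larger $\alpha$, and theorem 5 the cost of lowering $\beta$. Our results are asymptotic, so they do not measure how much each mechanism contributes at $n=1024$.

The bound on Besov balls in theorem 4 has a logarithmic factor that the method of Johnstone and Silverman (2005) avoids. Theorem 5 shows, however, that two global fitted constants suffice to attain the exact Bayes risk simultaneously for all $(a,b)$-priors with $a>1$, $0<b<1$ and $a+b-1\le\alpha$.

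## 6. Concluding remarks

For the published procedure, it is safe to take $\alpha$ below the exponent of the attainable rate, and matching it to the regularity of the function can be costly. After the weights $1/q_j$ are removed, every fixed $\alpha$ gives the oracle inequality, and theorem 5 favours large values.

We have assumed model (1), a known noise level and exact minimization of criterion (3). Estimation of the noise level and the discretization of $g$ are not treated. The lower bounds in Section 3 concern mean-square error, and do not assert that a typical reconstruction is poor.

## Appendix A: Theoretical details

The letters $K$ and $c$ denote positive constants that may change from line to line. In Appendix A.1 they depend only on $\alpha$, except where a Besov ball is specified. Later they may also depend on $\beta$ and $g$. We assume that $\sum w_{jk}^2\le n$, which holds eventually for fixed $g$.

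Put $\Lambda=\sum(\hat d_{jk}-d_{jk})^2$, so that $R_n=E\Lambda/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-8})$. Since $|\hat d|\le|y|$, we have $E\Lambda^2\le Kn^4$, and such a complement contributes only $O(n^{-2})$ to $E\Lambda$. In particular,

$$\mathcal E=\{\max|\epsilon_{jk}|\le3\lambda\}$$

holds w.o.p.

We use $Q(u)\asymp e^{-u^2/2}/(1+u)$, which gives $Q(\lambda)\asymp1/(n\lambda)$. We also use the following bound for a sum $W$ of independent variables in $[0,1]$:

$$EW\le m\quad\Longrightarrow\quad Ee^{W-2m}\le e^{-(3-e)m}. \tag{9}$$

Finally, let $\varpi_j=2^{-\beta j}/\sum_{i<J}2^{(1-\beta)i}$. Then

$$\pi_j=\min(1,\hat N\varpi_j),\qquad \sum_{j<J}2^j\varpi_j=1,\qquad \varpi_j\ge1/(nJ).$$

Lemmas 1–4 apply to both estimators.

### A.1. General bounds and proof of theorem 4

If $\hat C_1>0$, differentiating criterion (3) gives

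$$\sum_{\mathcal S}\frac{\tau_j^2}{v_j}G_{jk}=0,\qquad G_{jk}=1-\frac{y_{jk}^2}{v_j}+\kappa h\Big(\frac\lambda{\sqrt{v_j}}\Big), \tag{10}$$

where $h(u)=u\phi(u)/\Phi(-u)$. The Mills ratio inequalities $u^2\le h(u)\le u^2+1$ imply, for either sign,

$$0\le G_{jk}+(y_{jk}^2-\kappa\lambda^2)/v_j\le2. \tag{11}$$

*Lemma 1.* Suppose that $M\ge1$ and $\mathcal E$ occurs.

(a) $\sum_{\mathcal S}(\log v_j+y_{jk}^2/v_j)\le KM\log n$.

(b) Let $D_j=\sum_kd_{jk}^2I(|d_{jk}|\ge5\lambda)$. There is a constant $K_0$ such that $D_j\ge K_0M\log n$ implies $\tau_j^2\ge cD_j/M$.

*Proof.* We have $\max y_{jk}^2\le Kn^2$, and $|\log q_j|\le K\log n$ for every $C_1$. Part (a) therefore follows from $\ell(\hat C_1)\le\ell(n^{\alpha+2})$.

Each coefficient counted in $D_j$ has $|y|\ge2|d|/5\ge2\lambda$, so it is a survivor with $y^2-\lambda^2\ge cd^2$. For large $K_0$, part (a) gives $v_j\ge2$. By expressions (10) and (11),

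$$\sum_{(i,k)\in\mathcal S}\tau_i^2(y_{ik}^2-\lambda^2)/v_i^2\le2M .$$

All the terms are non-negative. Keeping those at level $j$ gives $v_j\ge cD_j/M$, and $\tau_j^2\ge v_j/2$. ∎

*Lemma 2.* The estimate (2) lies between 0 and $\tau^2y/v$, and has the following properties.

(a) If $\hat d\ne0$, then $(1+|y|)e^{-y^2/2}\le K\pi$.

(b) If $\omega\le1/2$, then $|\hat d-y|\le|y|/v+1$.

(c) Always, $(\hat d-y)^2\le K\{y^2/v^2+\log(ev/\pi)\}$.

*Proof.* The first assertion and part (b) are immediate from equation (2).

For part (a), put $A=e^{y^2/2}v^{-1/2}e^{-y^2/(2v)}$, so that $A\le e^{y^2/2}\min(1,1/|y|)$. If $\hat d\ne0$ then $\omega<1$, and hence $\pi>1/(1+A)$. This gives the claim.

For part (c), if $\tau^2\le1$ then $y^2\le4y^2/v^2$. If $\tau^2>1$ and $\omega>1/2$, then $y^2\le4\log(2\sqrt v/\pi)$. In both cases we use $|\hat d-y|\le|y|$. The remaining case follows from part (b). ∎

For a non-random set $B$ of indices, let $T_B=\sum_B\min(d_{jk}^2/\lambda^2,1)$, and write $T$ for the sum over all indices. Put $V=\sum_{j<J}2^j(\tau_j^2/v_j)^2$, with $V=0$ if $M=0$.

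*Lemma 3.* The expected number of survivors in $B$ is at most $K(1+T_B)$. There is also a variable $Z_B\ge0$, with $EZ_B\le K(1+T_B)$, such that on $\mathcal E$

$$\sum_{B\setminus\mathcal S}(\hat d_{jk}-d_{jk})^2\le\lambda^2Z_B+K\min(\hat N,\lambda^2V).$$

*Proof.* If $F$ is even and $0\le F(y)\le\min(y^2,\lambda^2)$, then

$$EF(d+\epsilon)\le EF(\epsilon)+K\min(d^2,\lambda^2). \tag{12}$$

Indeed, the left-hand side is even in $d$, and for $|d|\le1$ its second derivative is bounded by $\int y^2|\phi''(y-d)|\,dy\le K$. For $|d|>1$ it is at most $\min(1+d^2,\lambda^2)$. Taking $F(y)=\lambda^2I(|y|>\lambda)$ proves the first assertion.

For integers $i\ge1$, put

$$W_i=\sum_B\min(y_{jk}^2/\lambda^2,1)\,I\{(1+|y_{jk}|)e^{-y_{jk}^2/2}\le i\lambda^2\varpi_j\}.$$

Since $E\{\epsilon^2I(|\epsilon|\ge t)\}\le K(1+t)e^{-t^2/2}$, inequality (12) gives $EW_i\le m_i:=K(i+T_B)$. By inequality (9), $Z=\sum_ie^{W_i-2m_i}$ has bounded expectation. Also $W_i\le2m_i+Z$ for all $i$ simultaneously. Lemma 2(a), with $i=1+\lceil K\hat N/\lambda^2\rceil$, now gives

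$$\sum_{B\setminus\mathcal S}\hat d_{jk}^2\le\lambda^2W_i\le K\hat N+K\lambda^2(1+T_B+Z).$$

The same sum is at most $\lambda^2V$, by the first assertion of lemma 2. Finally, on $\mathcal E$ a non-survivor has $|d|\le4\lambda$, so $\sum_{B\setminus\mathcal S}d_{jk}^2\le16\lambda^2T_B$. ∎

When $M\ge1$ we have $\pi_j\ge1/(nJ)$. Lemmas 1(a) and 2(c) then show that, on $\mathcal E$, the survivors contribute at most $KM\log n$ to $\Lambda$. With lemma 3 this gives

$$E\Lambda\le K\lambda^2(1+T)+K\,E\min(\hat N,\lambda^2V). \tag{13}$$

Lemma 3 and inequality (9) also give

$$M\le K(T+\log n)\quad\text{w.o.p.} \tag{14}$$

For the modified estimator, $E\hat N=EM\le K(1+T)$. Hence inequality (13) proves the first assertion of theorem 4.

For the second, put $p'=\min(p,2)$. On a Besov ball, $\sum_k|w_{jk}|^{p'}\le K2^{-j\{p'(s+1/2)-1\}}$, and the quantity in braces is positive. Bound $\min(w^2,x^2)$ by $x^2$ when $2^j\le x^{-2/(2s+1)}$, and by $x^{2-p'}|w|^{p'}$ otherwise. Summing the two geometric series gives

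$$\sum\min(w_{jk}^2,x^2)\le Kx^{4s/(2s+1)}. \tag{15}$$

This completes the proof of theorem 4. ∎

### A.2. The fitted variance

*Lemma 4.* Let $g$ be of type $(a,b)$. Put $\mu=(1-b)/a$, $r=1-\mu$ and $\gamma=\max(r,\alpha/a)$. Then $T\le n^{\mu+o(1)}$ and, for every $\eta>0$, w.o.p.

$$n^{\gamma-\eta}\le\hat C_1\le n^{\gamma+\eta}.$$

*Proof.* The bound on $T$ follows by summing $2^{(1-b)j+o(j)}\min(1,n2^{-aj+o(j)})$ over $j<J$. By inequality (14), we may work on $\mathcal E$ with $M\le n^{\mu+o(1)}$.

*Lower bound.* At the level of a fixed non-zero coefficient, $D_j\ge cn$. Lemma 1(b) therefore gives $\hat C_1\ge n^{r-o(1)}$.

For any small $\delta>0$, positive density supplies a full level $j=\{1-\delta+o(1)\}J/a$. At this level

$$D_j\ge cn2^{(1-b-a)j}=n^{\mu+r\delta+o(1)} .$$

Lemma 1(b) gives $\tau_j^2\ge1$, so $\hat C_1\ge n^{\alpha(1-\delta)/a-o(1)}$. As $\delta$ is arbitrary, the lower bound follows.

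*Upper bound.* We compare $C^*=n^{\gamma+\eta}$ with any $C\ge n^{\gamma+2\eta}$. Choose $\delta>0$ with $\alpha\delta/a\le\eta/2$ and $1+\delta<a$. Call a survivor *coarse* if $j\le(1+\delta)J/a$, and *fine* otherwise. Let their numbers be $M_c$ and $M_f$. The full levels just used, and the full levels below $J/(2a)$, show that

$$M_c\ge\max(n^{\mu-o(1)},\,c\log n).$$

At both $C^*$ and $C$, every coarse level has $\tau_j^2\ge n^{\eta/2}$, so $\log q_j=o(1)$ uniformly. Also

$$\sum_{j\le(1+\delta)J/a}\sum_k2^{\alpha j}d_{jk}^2\le n^{o(1)}\max(n,\,n^{\mu+\alpha/a+\eta/2})\le n^{\mu+\gamma+\eta/2+o(1)} .$$

Since $y^2\le2d^2+18\lambda^2$, the sum of $y^2/v_j$ over coarse survivors at $C^*$ is $o(M_c)$. On passing from $C^*$ to $C$, each coarse term $\log v_j$ increases by at least $\eta\log n-\log2$. The coarse part of $\ell$ thus increases by at least $M_c(\eta\log n-1)$ for large $n$.

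At fine levels $|d|\le n^{-\delta/2+o(1)}$. Hence each fine term of $\ell$ decreases by at most $K\log n$. Also $EM_f\le KnQ(\lambda)\le1$ eventually, so $P(M_f\ge m)\le1/m!$. It follows that $M_f\le J/\sqrt{\log J}=o(M_c)$ w.o.p.

Thus $\ell(C)>\ell(C^*)$ for all $C\ge n^{\gamma+2\eta}$. As $\eta$ is arbitrary, the lemma follows. ∎

### A.3. Proof of theorem 2

For small $\delta>0$, take a full level $j=\{1+\delta+o(1)\}J/a<J$. Its coefficients have $|d|\le1$. With probability at least $\Phi(-1)$, an observation has the opposite sign to its non-zero mean, and then $|\hat d-d|\ge|d|$. Hence $E\Lambda\ge n^{\mu-r\delta+o(1)}$. Letting $\delta\to0$ gives, for every $\alpha$,

$$E\Lambda\ge n^{\mu-o(1)}. \tag{16}$$

In *case I* ($\alpha<r$), lemma 4 shows that w.o.p. all the $\tau_j^2$ exceed a fixed positive power of $n$. Thus $q_j\to1$ uniformly and $\hat N\le2M$. Inequality (13) gives $E\Lambda\le n^{\mu+o(1)}$, as required.

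In *case II* ($\alpha>r$), we have $\gamma<\alpha$. Put

$$\nu=\max\{\gamma/\alpha,\;1-2(\alpha-\gamma)\}.$$

Then $1-\nu=e(\alpha)$ and $\nu\ge1/a\ge\mu$. Since $V\le\sum_{j<J}2^j\min(1,\tau_j^4)$, lemma 4 and inequality (13) give $E\Lambda\le n^{\nu+o(1)}$. By inequality (16), it remains to prove the lower bound when $\nu>\mu$.

Every coefficient survives with probability at least $Q(\lambda)$. Therefore, with probability at least $c/\lambda$, level $J-1$ contains a survivor and the bounds of lemma 4 hold for a given small $\eta$. On this event $\lambda^2\tau_{J-1}^2\to0$, so

$$\hat N\ge1/q_{J-1}\ge cn\lambda .$$

If $\beta<1$ then $\varpi_j\ge c/n$, and if $\beta=1$ then $\varpi_j=2^{-j}/J$. In either case, for large $n$, $\pi_j=1$ whenever $2^j\le n/J$. At those levels $\hat d=\tau_j^2y/v_j$.

If $\alpha\ge1/2$, take $j=\lceil\gamma J/\alpha\rceil$. Otherwise take the largest $j$ with $2^j\le n/J$. In both cases $\pi_j=1$ and $j\ge J/a$, and

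$$2^j(\tau_j^2/v_j)^2\ge n^{\nu-2\eta-o(1)},\qquad \|d_{j\cdot}\|_2^2\le n^{\mu+o(1)} .$$

Also $\|\epsilon_{j\cdot}\|_2^2\ge2^{j-1}$ w.o.p. For $2\eta<\nu-\mu$, the inequality

$$\|\hat d_{j\cdot}-d_{j\cdot}\|_2\ge(\tau_j^2/v_j)\|\epsilon_{j\cdot}\|_2-\|d_{j\cdot}\|_2$$

gives $\Lambda\ge n^{\nu-2\eta-o(1)}$ with probability at least $c/\lambda$. Letting $\eta\to0$ completes the proof. ∎

### A.4. Proof of theorem 1

For part (a), inequalities (14) and (15) give $T\le K(n/\log n)^{1-r}$, and the same bound for $M$ w.o.p. Apply lemma 1(b) at the level of a fixed non-zero coefficient. It gives $\hat C_1\ge cn/M$, and hence

$$\min_{j<J}\tau_j^2\ge cn^{r-\alpha}(\log n)^{1-r}.$$

If $\alpha<r$, then $\hat N\le2M$. If $\alpha=r$, then $\lambda^2/v_j=o(\log n)$ uniformly, so $\hat N\le n^{o(1)}M$. Both assertions now follow from inequality (13).

For part (b), take a function of type $(a,0)$ with $r<1-1/a<\alpha$. It belongs to $B^s_{p,q}$ by inequality (5). By theorem 2 its exponent is at most $1-(1-1/a)/\alpha$, which can be made arbitrarily small.

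For part (c), take a function of type $(a,1)$ with $\max(1,2s+1-2/p)<a<2s+1$. It belongs to $B^s_{p,q}$, and its exponent is at most $1-1/a<r$. ∎

### A.5. Proof of theorem 3

Let $f(t)$ be the left-hand side of equation (7). Then $f(0)=0$ and $f'(t)\ge1-8c_\kappa/27>0$. So $t_*$ exists, is unique and increases from 0 to $\infty$ with $\rho$.

The fractional part of $2^j/3$ is always $1/3$ or $2/3$. Hence each level has exactly one non-zero coefficient, and $d^2=\rho^22^i$, where $i=J-1-j$. Write $\hat t=\tau_{J-1}^2$, so that $\tau_j^2=\hat t2^i$.

Call the non-zero coefficients with $i\ge\sqrt J$ the *main* coefficients. On $\mathcal E$ they all survive. The factorial tail bound used in lemma 4 shows that w.o.p. there are only $o(J)$ other survivors. Lemma 1(b) at level 0 gives $\hat t\ge c/J$.

It follows that the main coefficients have $v_j/\lambda^2\to\infty$ and $y^2\sim d^2$, uniformly. Their total contribution to equation (10) is

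$$J\big[1+o(1)-\{1+o(1)\}\rho^2/\hat t\,\big]. \tag{17}$$

By inequality (11), any other survivor, at a level with $\tau_j^2=x$, contributes at most

$$2-c_\kappa Jx/(1+x)^2 .$$

Equation (10) therefore gives $\hat t\ge\rho^2-o(1)$. Retaining the negative term for one such survivor, and using $x\ge\hat t$, it also gives

$$\rho^2/x+c_\kappa x/(1+x)^2\le1+o(1).$$

Since $f$ is increasing, $x\ge t_*-o(1)$. Every survivor thus has $1/q_j\le n^{1/(1+t_*)+o(1)}$. As $M$ and $T$ are $O(J)$, inequality (13) proves the upper bound.

For the lower bound, consider the event that both of the following occur:

(a) exactly one zero coefficient survives, it lies at level $J-1$, and it has $y^2\le\lambda^2+1$;

(b) every non-zero coefficient has $|\epsilon|\le\lambda/2$.

Its intersection with the preceding events has probability at least $c/\lambda$.

On this intersection, a non-zero survivor has $|d|\ge\lambda/2$ and $|y|\le2|d|$. Since $\hat t\ge\rho^2/2$, its term in equation (10) is bounded, and those that are not main contribute $o(J)$ in total. By inequality (11), the zero survivor contributes $-c_\kappa J\hat t/(1+\hat t)^2+O(1)$. With expression (17), this gives

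$$1-\rho^2/\hat t-c_\kappa\hat t/(1+\hat t)^2\to0 .$$

Hence $\hat t\to t_*$ and $\hat N\ge n^{1/(1+t_*)-o(1)}$.

For small $\eta>0$, choose a non-random level with $2^j\asymp n^{1/(1+t_*)-\eta}$. At this level $\pi_j=1$ and $\tau_j^2\ge1$, so its zero coefficients contribute at least $c2^j$ to $\Lambda$, outside an event of probability $O(n^{-8})$. Letting $\eta\to0$ completes the proof. ∎

### A.6. Proof of theorem 5

Let $j_n$ be the integer nearest to $a^{-1}\log_2(n/\log n)$, and put $m_n=(n/\log n)^{1-r}$. For a fixed integer $H$, call level $j$ *central* if $|j-j_n|\le H$. We write $\eta_H$ for quantities that tend to 0 as $H\to\infty$.

*The signal.* Since $b<1$, Chebyshev's inequality and the Borel–Cantelli lemma show that almost every $g$ has the following properties.

(a) All sufficiently high levels are full.

(b) Level $j$ has at most $K2^{(1-b)j}$ non-zero coefficients, and $\sum_kw_{jk}^2\le K2^{(1-b-a)j}$.

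(c) At each level $j_n+i$, with $i$ fixed, $\sum_kd_{jk}^2I(d_{jk}^2\le x\log n)$ is asymptotic to its prior expectation, for every rational $x>0$.

Fix such a $g$ of type $(a,b)$. Let $B$ consist of the zero coefficients and all the non-central coefficients. Property (b) gives

$$T\le Km_n,\qquad T_B\le\eta_Hm_n,\qquad \sum_{j>j_n+H}\sum_kd_{jk}^2\le\eta_Hm_n\log n . \tag{18}$$

The same bounds hold in prior expectation. Hence non-central levels contribute at most $\eta_Hm_n\log n$ to $nU_n(x)$.

At a central level, the expected number of non-zero coefficients is of order $m_n$, and each has variance of order $\log n$. The central part of $nU_n(x)/(m_n\log n)$, and its derivative in $x$, are therefore bounded above and away from 0 on compact subsets of $(0,\infty)$. This proves the assertions about the order of $U_n$ and the ratio $U_n(\theta')/U_n(\theta)$.

*The fitted rule.* By inequality (14), $M\le Km_n$ w.o.p. For a sufficiently large fixed $i$, property (a) gives

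$$D_{j_n-i}\ge c2^{(a+b-1)i}m_n\log n\ge K_0M\log n ,$$

where $c$ does not depend on $i$. This level contains at least a constant multiple of $m_n$ survivors. By lemma 1(b), $v_j\to\infty$ uniformly over $j\le j_n+H$.

For both estimators in the theorem, $M\le\hat N\le2M$ w.o.p., using case I of Appendix A.3. Hence $\hat N\asymp m_n$. At central levels, this and lemma 4 give

$$\frac{\log(1/\pi_j)}{\log n}\to\frac ba+(1-\beta)\Big(1-\frac1a\Big),\qquad \frac{\log v_j}{\log n}\to\Big(r-\frac\alpha a\Big)_+ ,$$

in the sense that any fixed accuracy holds w.o.p. Substituting in equation (2),

$$2\log\omega=\{\theta+o(1)\}\log n-\{1-o(1)\}y^2. \tag{19}$$

*Coefficients in $B$.* By lemma 3 and inequalities (18), the non-survivors in $B$ contribute at most $\{\eta_H+o(1)\}m_n\log n$ to $E\Lambda$.

By lemmas 2(c) and 4, a survivor in $B$ contributes at most $K(\log n+y^2/v_j^2)$ w.o.p. The expected number of these survivors is at most $K(1+T_B)$. Over levels $j<j_n-H$, the sum of $y^2/v_j^2$ is $o(m_n\log n)$, by lemma 1(a) and $v_j\to\infty$. For the other survivors in $B$, use $y^2\le2d^2+18\lambda^2$ and inequalities (18). The whole contribution of $B$ is thus at most $\{\eta_H+o(1)\}m_n\log n$.

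*Non-zero central coefficients.* These have $\sum(1+d^2)=O(m_n\log n)$, and $|\hat d-d|\le|d|+|\epsilon|$. The events $|\epsilon|>(\log n)^{1/4}$ therefore contribute $o(m_n\log n)$ in expectation. Outside these events, equation (19) gives three cases for any small $\delta>0$.

(i) If $d^2\le(\theta-\delta)\log n$, then $\omega>1$ and the squared error is $d^2$.

(ii) If $d^2\ge(\theta+\delta)\log n$, then $\omega\le1/2$, and lemma 2(b) makes the squared error $o(d^2)$ uniformly.

(iii) The coefficients in between contribute $O(\delta)m_n\log n$, by property (c) and the derivative bound above.

Letting $n\to\infty$, then $\delta\to0$ and then $H\to\infty$ proves expression (8).

*The Bayes risk.* With the true hyperparameters, equation (19) holds at central levels with $\theta=2b/a$. The posterior mean has modulus at most $|y|/(1+\omega)$, which is $o(1)$ in case (i). Hence $\mathcal B_n\ge\{1-o(1)\}U_n(2b/a)$.

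For the reverse inequality, use hard thresholding at $t_j=(2bj\log2)^{1/2}$ for $j\le j_n+H$, and estimate all finer coefficients by 0. The zero coefficients cost at most

$$K\sum_{j\le j_n+H}(1+t_j)2^{(1-b)j}=o(m_n\log n).$$

The non-zero, non-central coefficients cost at most $\eta_Hm_n\log n$ in expectation. At central levels $t_j^2\sim(2b/a)\log n$, and the error bounds in cases (i)–(iii) hold with $\theta=2b/a$. Letting $H\to\infty$ gives $\mathcal B_n\sim U_n(2b/a)$.

Finally, $\theta=2b/a$ in expression (8) exactly when $\beta=1$ and $\alpha\ge ar=a+b-1$. ∎
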